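\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\edom}{edom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\length}{length}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On the effective domain of maximal quasimonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

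\begin{document}

\maketitle

\begin{abstract}
We ask how small the effective domain of a maximal quasimonotone operator can be.
We prove that a non-zero Banach space carries such an operator with countable effective domain
if, and only if, it is separable and has dimension at least three.
In that case the effective domain can be a sequence tending to infinity, with a single direction at each term.
In the plane, by contrast, the effective domain is always a union of half-lines,
and it can be a locally finite union of disjoint ones.
We also obtain maximal pseudomonotone operators with discrete domain.
Finally, in separable spaces of infinite dimension, an arbitrarily small perturbation makes any finite
quasimonotone operator part of a maximal one with discrete effective domain.
\end{abstract}

\section{Introduction}

In 2016, Bueno and Cotrina~\cite{BC} adapted the polar of Mart\'inez-Legaz and Svaiter~\cite{MLS}
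to quasimonotone operators. They used it to show that maximality for graph inclusion and the maximality of
Aussel and Eberhard~\cite{AE}, called AE-maximality, differ only by positive multiples and zero values.
A maximal quasimonotone operator contains $0$ in each of its values, so the set of interest is its
\emph{effective domain}, where it also takes non-zero values.
Example~4.10 of~\cite{BC} is the countable operator $\Z\times\{1\}$. It has only one maximal extension,
but it is not AE-maximal, because the gaps between its points can be filled.

The purpose of this paper is to decide whether some gap can always be filled.
\emph{Can a countable operator be AE-maximal quasimonotone?}
We prove that this happens exactly in the separable spaces of dimension at least three
(Theorem~\ref{teo:main}).

The neighbouring theories suggest a negative answer. The domain of a maximal monotone operator has convex
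closure in finite dimension~\cite{Minty} and in reflexive spaces~\cite{Rock}; a counterexample in a
non-reflexive space was given only recently~\cite{Bot}. De Pascale and Pegon~\cite{DP} showed that, in finite
dimension, maximal cyclically quasimonotone operators are maximal quasimonotone and are normal cone operators
of quasiconvex functions. Such operators take non-zero values everywhere.
Without a cyclic condition, the effective domain is known to miss some points. It can miss a triangle,
as in the three-point examples separating quasimonotonicity from the proper quasimonotonicity of
Daniilidis and Hadjisavvas~\cite{DH}. Likewise, Aguiar, Hjertstrand, Serrano and Evren~\cite{AHSE} show that
finitely many choices obeying the weak axiom of revealed preference may leave demand empty at another budget.
These are the closest results known to us. Our question requires such holes to cover all but countably many
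points of the space.

We begin with the plane, where this is impossible. Every hole there is a union of triangles, each turning in
a definite sense, and we show that all of them turn in the same sense. It follows that every point of the
effective domain of a maximal operator is the origin of a half-line contained in that domain
(Theorem~\ref{teo:plane}). A locally finite family of disjoint half-lines can suffice (Theorem~\ref{teo:rays}).

From dimension three on, the obstruction disappears. We construct a quasimonotone sequence $(x_k,x_k^*)$, with
$\|x_k\|\to\infty$, to which nothing can be added except zero values and positive multiples of the $x_k^*$
(Theorem~\ref{teo:seq}). Thus a maximal quasimonotone operator on $\R^3$ may vanish at all but finitely many
points of every ball. In the last section we transfer the example to the maximal pseudomonotone operators
of~\cite{BCp}, and we show that in infinite dimension such examples pass near any finite quasimonotone operator.

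\section{Preliminary definitions and notations}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and an operator $T:X\tos X^*$ is a subset of
$X\times X^*$. To a pair $p=(x_p,x_p^*)\in X\times X^*$ we attach the affine function
\[
\ell_p(y)=\inner{y-x_p}{x_p^*},
\]
and we write $\ell_p(q)$ for $\ell_p(x_q)$. Two pairs $p,q$ are \emph{in conflict} if
$\min\{\ell_p(q),\ell_q(p)\}>0$, and they are \emph{strictly related} if $\min\{\ell_p(q),\ell_q(p)\}<0$.
Neither property changes when $x_p^*$ is multiplied by a positive number.

An operator is \emph{quasimonotone} if no two of its elements are in conflict, and \emph{maximal quasimonotone}
if, moreover, it has no proper quasimonotone extension. The \emph{quasimonotone polar} $T^\nu$ consists of the
pairs in conflict with no element of $T$. We also set
\begin{gather*}
\edom(T)=\{x\in X\::\: T(x)\setminus\{0\}\neq\emptyset\},\qquad
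V_T(x)=\{x_p\::\: p\in T,\ \ell_p(x)>0\},\\
\check T=\{(x,tx^*)\::\:(x,x^*)\in T,\ t>0\}\cup(X\times\{0\}).
\end{gather*}
We use the following facts from~\cite[Sections 3 and 4]{BC}.
\begin{enumerate}
\item[(F1)] $T^\nu(x)=\{x^*\in X^*\::\:\inner{y-x}{x^*}\leq0\text{ for all }y\in V_T(x)\}$.
\item[(F2)] $T$ is quasimonotone if, and only if, $\check T\subset T^\nu$. It is maximal quasimonotone if, and
only if, $T=T^\nu$.
\item[(F3)] For a quasimonotone $T$, the following are equivalent: $T$ is AE-maximal; $\check T$ is maximal
quasimonotone; $\check T=T^\nu$.
\end{enumerate}
The reader may take (F3) as the definition of AE-maximality.

In $\R^2$, we denote by $|\cdot|$ the Euclidean norm and by $\Sp$ the unit circle, and we put
\[
Ja=(-a_2,a_1),\qquad [a,b]=\inner{b}{Ja}=a_1b_2-a_2b_1.
\]
Thus $[\theta,J\theta]=1$ for $\theta\in\Sp$. The set of non-negative reals is $\R_+$, and the distance to the
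empty set is $+\infty$.

Two cases of our question are elementary.

\begin{proposition}\label{pro:easy}
Let $T:X\tos X^*$ be maximal quasimonotone. If $\dim X=1$, then $\edom(T)=X$. If $X$ is not separable, then
$\edom(T)$ is uncountable.
\end{proposition}
\begin{proof}
Let $X=\R$ and suppose that $T(x)=\{0\}$. By (F2), the pairs $(x,1)$ and $(x,-1)$ are in conflict with some
$(y,y^*)\in T$ and $(z,z^*)\in T$, respectively. Then $z<x<y$ and $y^*<0<z^*$, so these two elements of $T$ are
in conflict, which is absurd.

If $X$ is not separable and $\edom(T)$ is countable, some $x^*\neq0$ vanishes on $\edom(T)$. Take $x$ with
$\inner{x}{x^*}>0$. Then $(x,x^*)\in T^\nu=T$, although $x\notin\edom(T)$.
\end{proof}

\section{On quasimonotone operators in the plane}

In this section $X=X^*=\R^2$. We write each pair as $p=(x_p,J\phi_p)$, so that $\ell_p(y)=[\phi_p,y-x_p]$.
When $\phi_p\neq0$, the line $\{\ell_p=0\}$ is the union of the half-lines
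\[
L_p^+=x_p+\R_+\phi_p\qquad\text{and}\qquad L_p^-=x_p-\R_+\phi_p.
\]
We start from the familiar way of producing a hole; compare~\cite{DH,AHSE}.

\begin{example}
Let $T$ take the values $(0,1)$, $(-1,-1)$ and $(1,0)$ at the points $(0,0)$, $(1,0)$ and $(0,1)$,
respectively. The three affine functions are $x_2$, $1-x_1-x_2$ and $x_1$, so $T$ is quasimonotone. If $x$ is
interior to the triangle spanned by the three points, then all of them belong to $V_T(x)$, and
$T^\nu(x)=\{0\}$ by (F1).
\end{example}

\subsection{Pinwheels}

\begin{definition}
A \emph{pinwheel} of $T$ is a triple $p_i=(y_i,J\phi_i)\in T$, indexed by $i\in\Z/3\Z$, such that
$[\phi_i,\phi_{i+1}]>0$ for all $i$ and, with $\ell_i=\ell_{p_i}$, the set
\[
\Delta=\{x\in\R^2\::\:\ell_i(x)>0\text{ for all }i\}
\]
is non-empty. We call $\Delta$ its \emph{triangle}. The pinwheel is \emph{positive} if $\ell_{i+1}(y_i)\leq0$
for all $i$, and \emph{negative} if $\ell_{i-1}(y_i)\leq 0$ for all $i$.
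\end{definition}

The vectors $\phi_i$ of a pinwheel are in counterclockwise order, and the three cones
$\R_+\phi_i+\R_+\phi_{i+1}$ cover the plane. The positive numbers $a_i=[\phi_{i+1},\phi_{i+2}]$ satisfy
$\sum_i a_i\phi_i=0$. As $\Delta\neq\emptyset$, it follows that
\begin{equation}\label{eq:const}
\textstyle\sum_i a_i\ell_i\ \text{ is a positive constant.}
\end{equation}

\begin{lemma}\label{lem:pin}
Let $T:\R^2\tos\R^2$ be quasimonotone.
\begin{enumerate}
\item If $T^\nu(x)=\{0\}$, then $x$ belongs to the triangle of a pinwheel of $T$.
\item Every pinwheel of $T$ is positive or negative.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By (F1) and separation, $x\in\co V_T(x)$. Carath\'eodory's theorem gives three elements
$p_i=(y_i,J\phi_i)$ of $T$, possibly repeated, with $\ell_i(x)>0$ and $x\in C=\co\{y_1,y_2,y_3\}$.

Suppose that some $d\neq0$ satisfies $[\phi_i,d]\geq0$ for all $i$. The last point $x'$ of $x+\R_+d$ in $C$
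lies on a segment with endpoints $y_i,y_j$, and $\ell_i(x'),\ell_j(x')>0$. Since
$\ell_i(y_i)=\ell_j(y_j)=0$, we get $\ell_i(y_j)>0$ and $\ell_j(y_i)>0$, a conflict. So there is no such $d$,
which means that $0$ is interior to $\co\{\phi_1,\phi_2,\phi_3\}$. Numbering these vectors counterclockwise, we
obtain the required pinwheel.

2. By~\eqref{eq:const}, for each $i$ there is an index $\pi(i)\neq i$ with $\ell_{\pi(i)}(y_i)>0$. A cycle of
length two of $\pi$ would be a conflict. Hence either $\pi(i)=i-1$ for all $i$, or $\pi(i)=i+1$ for all $i$.
Since $\ell_i(y_{\pi(i)})\leq0$, the pinwheel is positive in the first case and negative in the second.
\end{proof}

\begin{lemma}\label{lem:sector}
Consider a pinwheel of $T$ with triangle $\Delta$. Let $q=(z,J\psi)\in T^\nu$, with $\psi\neq0$, be such that
$\ell_q\geq0$ at some point of $\Delta$. Let $i$ be an index with $-\psi\in\R_+\phi_i+\R_+\phi_{i+1}$.
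\begin{enumerate}
\item If the pinwheel is positive, then $\ell_i\leq0<\ell_{i+1}$ on $L_q^+$.
\item If the pinwheel is negative, then $\ell_{i+1}\leq0<\ell_i$ on $L_q^-$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $-\psi=a\phi_i+b\phi_{i+1}$, with $a,b\geq0$ and $a+b>0$. The function $\ell_q+a\ell_i+b\ell_{i+1}$ is a
constant $\gamma$, and the hypothesis on $\ell_q$ gives $\gamma>0$. Moreover,
\[
[\phi_i,\psi]=-b[\phi_i,\phi_{i+1}]\leq0\leq a[\phi_i,\phi_{i+1}]=[\phi_{i+1},\psi],
\]
so in both cases it is enough to prove the inequalities at $z$.

In the positive case, $\ell_q(y_i)=\gamma-b\ell_{i+1}(y_i)>0$. As $q\in T^\nu$, this forces $\ell_i(z)\leq0$,
and then $b\ell_{i+1}(z)=\gamma-a\ell_i(z)>0$. In the negative case,
$\ell_q(y_{i+1})=\gamma-a\ell_i(y_{i+1})>0$, so $\ell_{i+1}(z)\leq0$ and
$a\ell_i(z)=\gamma-b\ell_{i+1}(z)>0$.
\end{proof}

\begin{proposition}\label{pro:chiral}
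A quasimonotone operator on $\R^2$ cannot have both a positive and a negative pinwheel.
\end{proposition}
\begin{proof}
Suppose that the pairs $p_i=(y_i,J\phi_i)$ form a positive pinwheel, with functions $\ell_i$ and triangle
$\Delta$, and that the pairs $q_j=(z_j,J\psi_j)$ form a negative one, with functions $\ell'_j$ and triangle
$\Delta'$. Lemma~\ref{lem:sector} applies to all these pairs, by (F2).

The function $\ell_{i+1}$ is non-positive at $y_i$ and strictly increases along $L_{p_i}^-$. Hence $L^-_{p_i}$
contains the point where $\ell_i=\ell_{i+1}=0$, which lies in $\overline\Delta$ by~\eqref{eq:const}. In the
same way, using $\ell'_{j-1}$, the half-line $L^+_{q_j}$ meets $\overline{\Delta'}$.

Let $I$ be the set of indices $i$ such that $\ell_i$ is positive somewhere on $\Delta'$, and let $I'$ be the
set of indices $j$ such that $\ell'_j$ is positive somewhere on $\Delta$. Both are non-empty,
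by~\eqref{eq:const}. Let $0\leq\alpha(i,j)<2\pi$ be the counterclockwise angle from $-\psi_j$ to $\phi_i$,
which is also the angle from $\psi_j$ to $-\phi_i$. We make two observations.
\begin{enumerate}
\item[(a)] Let $j\in I'$, and let $i$ be the unique minimizer of $\alpha(\cdot,j)$ over $\Z/3\Z$. Then
$-\psi_j\in\R_+\phi_{i-1}+\R_+\phi_i$, so $\ell_i>0$ on $L^+_{q_j}$ by Lemma~\ref{lem:sector}. Therefore
$i\in I$ and $\ell_i(z_j)>0$.
\item[(b)] Let $i\in I$, and let $j$ be the unique minimizer of $\alpha(i,\cdot)$ over $\Z/3\Z$. Then
$-\phi_i\in\R_+\psi_j+\R_+\psi_{j+1}$, so $\ell'_j>0$ on $L^-_{p_i}$ by Lemma~\ref{lem:sector}. Therefore
$j\in I'$ and $\ell'_j(y_i)>0$.
\end{enumerate}
Now let $(i,j)$ minimize $\alpha$ over $I\times I'$. By (a), the minimizer of $\alpha(\cdot,j)$ over $\Z/3\Z$
lies in $I$. It is therefore $i$, and $\ell_i(z_j)>0$. Likewise, (b) gives $\ell'_j(y_i)>0$. Thus $p_i$ and
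$q_j$ are in conflict, a contradiction.
\end{proof}

\begin{theorem}\label{teo:plane}
Let $T:\R^2\tos\R^2$ be quasimonotone. There is a sign $\epsilon\in\{+,-\}$ such that
\[
L_q^\epsilon\subset\edom(T^\nu)\qquad\text{for every }q\in T^\nu\text{ with }x_q^*\neq0.
\]
In particular, the effective domain of a maximal quasimonotone operator on $\R^2$ is a non-empty union of
half-lines. It is uncountable and has no bounded connected component.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pin} and Proposition~\ref{pro:chiral}, all the pinwheels of $T$ have a common sign
$\epsilon$, which we choose arbitrarily if there are none. Suppose that $x\in L_q^\epsilon$ and
$T^\nu(x)=\{0\}$. Then $x$ lies in the triangle of a pinwheel. Since $\ell_q(x)=0$, Lemma~\ref{lem:sector}
shows that one of the three functions of this pinwheel is non-positive at $x$, a contradiction.

If $T$ is maximal, then $T=T^\nu$. Also $\edom(T)\neq\emptyset$, since otherwise $T^\nu=X\times X^*$.
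\end{proof}

\subsection{A locally finite family of half-lines}

We now show that Theorem~\ref{teo:plane} is sharp. Let $\Sigma=\R^2\times\Sp$. For $p\in\Sigma$ put
$H_p=L_p^+\times\{J\phi_p\}$, and for $F\subset\Sigma$ put $H_F=\bigcup_{p\in F}H_p$. We say that
$p,q\in\Sigma$ \emph{diverge} if
\[
[\phi_p,\phi_q]\,\ell_p(q)>0\qquad\text{and}\qquad[\phi_q,\phi_p]\,\ell_q(p)>0.
\]
This means that the lines $\{\ell_p=0\}$ and $\{\ell_q=0\}$ cross at a single point $c$, and that
$x_p=c+a\phi_p$, $x_q=c+b\phi_q$ with $a,b>0$. In that case, $\ell_p$ on $L_q^+$ and $\ell_q$ on $L^+_p$ have
opposite strict signs. So the two half-lines are disjoint and $H_p\cup H_q$ is quasimonotone. Furthermore, for
$\theta\neq0$,
\begin{equation}\label{eq:sep}
[\theta,\phi_p]\leq0\leq[\theta,\phi_q]\quad\Longrightarrow\quad[\theta,x_p]<[\theta,x_q],
\end{equation}
because $[\theta,x_q-x_p]=b[\theta,\phi_q]-a[\theta,\phi_p]$ and the last two brackets cannot both vanish.

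Call $(\theta,s)\in\Sp\times\R$ \emph{free} for $F$ if $[\theta,\phi_p]\,([\theta,x_p]-s)>0$ for all $p\in F$,
and let
\[
U(\theta,s)=\{(x,J\psi)\in\Sigma\::\:[\psi,\theta]>0,\ [\theta,x]>s\}.
\]

\begin{lemma}\label{lem:free}
Let $F\subset\Sigma$ be a finite set of pairwise diverging pairs. Then the open sets $U(\theta,s)$, with
$(\theta,s)$ free for $F$, cover $\Sigma\setminus H_F$.
\end{lemma}
\begin{proof}
Let $(x,J\psi)\in\Sigma\setminus H_F$. For small $\eps>0$, the vectors $\theta_\pm=\pm\psi+\eps J\psi$ are
parallel to no $\phi_p$, $p\in F$, and $[\psi,\theta_\pm]=\eps$. We claim that one such vector $\theta$
satisfies
\begin{equation}\label{eq:claim}
[\theta,x_p]<[\theta,x]\qquad\text{for all }p\in F\text{ with }[\theta,\phi_p]<0.
\end{equation}
Otherwise, as $F$ is finite, there are $p_+,p_-\in F$ such that, along a sequence $\eps\to0$,
\begin{equation}\label{eq:fail}
[\theta_\pm,\phi_{p_\pm}]<0\qquad\text{and}\qquad[\theta_\pm,x-x_{p_\pm}]\leq0.
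\end{equation}
In the limit, $[\psi,\phi_{p_+}]\leq0\leq[\psi,\phi_{p_-}]$ and
$[\psi,x_{p_-}]\leq[\psi,x]\leq[\psi,x_{p_+}]$. By~\eqref{eq:sep}, $p_+$ and $p_-$ are the same pair $p$.
Hence $\phi_p=\pm\psi$ and $x-x_p=t\psi$ for some $t\in\R$. Since $[\theta_+,\psi]=-\eps$, the
inequalities~\eqref{eq:fail} give $\phi_p=\psi$ and $t\geq0$. So $(x,J\psi)\in H_p$, a contradiction.

Normalize the vector $\theta$ of the claim. By~\eqref{eq:claim} and~\eqref{eq:sep}, the numbers $[\theta,x_p]$
with $[\theta,\phi_p]<0$ are smaller than $[\theta,x]$ and than the numbers $[\theta,x_q]$ with
$[\theta,\phi_q]>0$. Any $s$ strictly separating the two groups has the required properties.
\end{proof}

\begin{theorem}\label{teo:rays}
There is a maximal quasimonotone operator on $\R^2$ whose effective domain is the union of a locally finite
family of pairwise disjoint closed half-lines, and whose value at each point of this union is a half-line.
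\end{theorem}
\begin{proof}
We construct finite sets $\emptyset=F_0\subset F_1\subset\cdots$ of pairwise diverging pairs. Given $F_{N-1}$,
consider the compact set
\[
C_N=\{p\in\Sigma\::\:|x_p|\leq N,\ \dist(p,H_{F_{N-1}})\geq1/N\}.
\]
By Lemma~\ref{lem:free}, it is covered by finitely many sets $U(\theta_i,s_i)$, $1\leq i\leq n$, with
$(\theta_i,s_i)$ free for $F_{N-1}$. Freeness and, by compactness, the covering property survive small
perturbations of the $\theta_i$. So we may assume that no two of the $\theta_i$ are parallel.

We add, one at a time, the pairs $q_i=(R_i\theta_i+s_iJ\theta_i,J\theta_i)$. They satisfy
$\ell_{q_i}(y)=[\theta_i,y]-s_i$. Assume that $(\theta_i,s_i),\dots,(\theta_n,s_n)$ are free for the current
set. For $p$ in that set, freeness says that $[\theta_i,\phi_p]\,\ell_{q_i}(p)>0$. As $R_i\to\infty$, we also
have, for $j>i$,
\begin{align*}
[\phi_p,\theta_i]\,\ell_p(q_i)&=R_i[\phi_p,\theta_i]^2+O(1),\\
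[\theta_j,\theta_i]\,([\theta_j,x_{q_i}]-s_j)&=R_i[\theta_j,\theta_i]^2+O(1).
\end{align*}
We may thus fix $R_i>N$ so that $q_i$ diverges from all the previous pairs and the later $(\theta_j,s_j)$
remain free. Let $F_N=F_{N-1}\cup\{q_1,\dots,q_n\}$. Each element of $U(\theta_i,s_i)$ is in conflict with all
sufficiently distant elements of $H_{q_i}$, so $C_N\cap(H_{F_N})^\nu=\emptyset$.

The operator $T=\bigcup_NH_{F_N}$ is quasimonotone. The half-lines added at stage $N$ miss the ball of radius
$N$, so the family is locally finite and $T$ is closed. Hence each element of $\Sigma\setminus T$ lies in some
$C_N$. This gives $T^\nu=\check T$, and $\check T$ is the required operator, by (F3).
\end{proof}

\section{On countable AE-maximal operators}

In this section, until Theorem~\ref{teo:main}, $X$ is separable and $\dim X\geq3$. We fix a topological
decomposition $X=\R^2\times W$, and $e\in W$, $e^*\in W^*$ with $\inner{e}{e^*}=1$. The components of a pair
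$p$ are written $x_p=(w_p,z_p)$ and $x_p^*=(Jm_p,z_p^*)$, so that
\begin{equation}\label{eq:ell}
\ell_p(q)=[m_p,w_q-w_p]+\inner{z_q-z_p}{z_p^*}.
\end{equation}
We say that $p$ is \emph{normalized} if $\inner{e}{z^*_p}=1$. The \emph{shadow} of $p$ is
$\sigma(p)=(w_p,m_p)\in\R^4$. For a positive integer $N$, let $\Omega_N$ be the set of pairs $p$ such that
$|w_p|$, $|m_p|$, $\|z_p\|$ and $\|z_p^*\|$ are at most $N$.

Our model is the skew affine operator $(w,z)\mapsto(Jw,e^*)$, which in $\R^3$ is the standard contact form.
Its shadows lie on the diagonal $\{m=w\}$. We will add, one after another, remote pairs whose distance to the
diagonal is small compared with their distance to the previous shadows. The difficulty is to keep enough room
for all later steps, and the following notion measures that room.

\subsection{Sparse sets}

For distinct points $\kappa=(w',m')$ and $\xi=(w,m)$ of $\R^4$, let
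\[
B(\kappa,\xi)=\{\theta\in\Sp\::\:[\theta,w'-w]\geq0,\ [\theta,m-m']\geq0\}.
\]
This set is contained in a half-circle.

\begin{definition}
A finite set $K\subset\R^4$ is \emph{sparse} if
\[
\beta(K)=\sup_{\xi\in\R^4}\ \length\Big(\bigcup_{\kappa\in K\setminus\{\xi\}}B(\kappa,\xi)\Big)<2\pi.
\]
A finite set $F$ of normalized pairs is \emph{admissible} if its elements are pairwise strictly related,
their shadows are distinct, and $\sigma(F)$ is sparse. The empty set is admissible.
\end{definition}

\begin{lemma}\label{lem:sparse}\quad
\begin{enumerate}
\item Every finite subset of the diagonal is sparse.
\item Let $K$ be sparse, and let $\kappa_R=(w_R,m_R)$ be such that $|w_R|\to\infty$ and $m_R-w_R$ stays bounded
as $R\to\infty$. Then $K\cup\{\kappa_R\}$ is sparse for all large $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\kappa$ and $\xi$ as above, every $\theta\in B(\kappa,\xi)$ satisfies
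\begin{equation}\label{eq:arc}
0\leq[\theta,w'-w]\leq[\theta,w'-w]+[\theta,m-m']\leq[\theta,m-w]+|m'-w'|.
\end{equation}

1. Here $m'=w'$. If $m\neq w$, all the sets $B(\kappa,\xi)$ lie in the half-circle $\{[\theta,m-w]\geq0\}$.
If $m=w$, then $w'\neq w$, and~\eqref{eq:arc} shows that $B(\kappa,\xi)$ has at most two points.

2. If the assertion fails, there are $R_n\to\infty$ and $\xi_n=(u_n,v_n)$ such that the union $E_n$ of the sets
$B(\kappa,\xi_n)$, for $\kappa\in(K\cup\{\kappa_{R_n}\})\setminus\{\xi_n\}$, has length tending to $2\pi$. Let
$M$ bound $|m'-w'|$ for all these $\kappa=(w',m')$. After passing to a subsequence, one of three cases occurs.

If $|v_n-u_n|\to\infty$, then~\eqref{eq:arc} gives $E_n\subset\{[\theta,v_n-u_n]\geq-M\}$, an arc whose length
tends to $\pi$.

In the other two cases, $|v_n-u_n|$ is bounded by some $M'$. By~\eqref{eq:arc}, the set $B(\kappa,\xi_n)$ is
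then contained in $\{0\leq[\theta,w'-u_n]\leq M+M'\}$, whose length tends to zero when $|w'-u_n|\to\infty$.
If $(u_n)$ is bounded, this applies to $\kappa=\kappa_{R_n}$, so $\length(E_n)\leq\beta(K)+o(1)$.
If $|u_n|\to\infty$, it applies to every $\kappa\in K$, so $\length(E_n)\leq\pi+o(1)$.

Each case contradicts $\length(E_n)\to2\pi$.
\end{proof}

\subsection{Removing pairs from the polar}

\begin{definition}
Let $F$ be admissible. A set $A\subset X\times X^*$ is \emph{removable over $F$} if, for every $\rho>0$, there
is a finite set $G$ such that $F\cup G$ is admissible, $|w_q|>\rho$ for all $q\in G$, and
$A\cap G^\nu=\emptyset$.
\end{definition}

We need three kinds of removable sets. The first two use the same remote pairs. Given
$d=(\theta,\zeta)\in\Sp\times W$ and $s\in\R$, let $q=q_R(d,s)$ be the normalized pair with
\[
x_q=Rd,\qquad m_q=R\theta+(\inner{\zeta}{e^*}-s)J\theta,\qquad z_q^*=e^*.
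\]
By~\eqref{eq:ell}, as $R\to\infty$ and uniformly for $p$ in bounded sets,
\[
\ell_p(q)=R\inner{d}{x_p^*}+O(1),\qquad \ell_q(p)=R([\theta,w_p]-s)+O(1).
\]
Put $g_{d,s}(p)=\min\{\inner{d}{x^*_p},\,[\theta,w_p]-s\}$. These estimates and Lemma~\ref{lem:sparse} give at
once the next lemma.

\begin{lemma}\label{lem:far}
Let $F$ be admissible, with $g_{d,s}<0$ on $F$, and let $N\geq1$ and $\delta>0$. For all large $R$, the set
$F\cup\{q_R(d,s)\}$ is admissible, and $q_R(d,s)$ is in conflict with every $p\in\Omega_N$ such that
$g_{d,s}(p)\geq\delta$.
\end{lemma}

We first deal with the pairs that cannot be normalized by a positive factor.

\begin{proposition}\label{pro:A}
For $d_0\in\Sp\times W$ and $N\geq1$, the set
\[
A(d_0,N)=\{p\in\Omega_N\::\:\inner{e}{z_p^*}\leq0,\ \inner{d_0}{x_p^*}\geq1/N\}
\]
is removable over every admissible set $F$.
\end{proposition}
\begin{proof}
Let $d=d_0-\lambda(0,e)$ and $s=-N-1$. Since the elements of $F$ are normalized, $g_{d,s}<0$ on $F$ for large
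$\lambda>0$. On $A(d_0,N)$ we have $g_{d,s}\geq1/N$. Now apply Lemma~\ref{lem:far}.
\end{proof}

Next come the normalized pairs with a new shadow.

\begin{proposition}\label{pro:B}
For $F$ admissible and $N\geq1$, the set
\[
A'(F,N)=\{p\in\Omega_N\::\:p\text{ is normalized},\ \dist(\sigma(p),\sigma(F))\geq1/N\}
\]
is removable over $F$.
\end{proposition}
\begin{proof}
If $d=(\theta,\tau e)$ and $p$ is normalized, then $g_{d,s}(p)=h(\sigma(p))$, where
\begin{equation}\label{eq:h}
h(w,m)=\min\{\tau-[\theta,m],\ [\theta,w]-s\}.
\end{equation}
Let $C$ be the compact set of points $\xi=(w,m)$ with $|w|,|m|\leq N$ and $\dist(\xi,\sigma(F))\geq1/N$. We may
assume that $C\neq\emptyset$. Given $\xi\in C$, sparseness provides $\theta\in\Sp$ outside all the sets
$B(\kappa,\xi)$, $\kappa\in\sigma(F)$. Take $\tau=[\theta,m]+\eps$ and $s=[\theta,w]-\eps$. Then $h(\xi)=\eps$
while, for small $\eps>0$ and every $\kappa=(w',m')\in\sigma(F)$,
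\[
h(\kappa)=\min\{[\theta,m-m'],\,[\theta,w'-w]\}+\eps<0.
\]
By compactness, there are $\delta>0$ and functions $h_1,\dots,h_n$ of the form~\eqref{eq:h}, with parameters
$(\theta_i,\tau_i,s_i)$, such that
\[
\max_ih_i<0\ \text{ on }\sigma(F),\qquad\max_ih_i>\delta\ \text{ on }C.
\]
These inequalities survive small perturbations of the $\theta_i$, so we may assume that no two of the
$\theta_i$ are parallel.

We add the pairs $q_i=q_{R_i}((\theta_i,\tau_ie),s_i)$ one at a time. Assume that the current set is admissible
and that $h_i,\dots,h_n$ are negative on its shadows. For $j>i$,
\[
h_j(\sigma(q_i))=-R_i\,\big|[\theta_j,\theta_i]\big|+O(1)\qquad(R_i\to\infty).
\]
Together with Lemma~\ref{lem:far}, this lets us fix $R_i>\rho$ so that the enlarged set is admissible,
$h_{i+1},\dots,h_n$ are negative on its shadows, and $q_i$ is in conflict with every normalized
$p\in\Omega_N$ such that $h_i(\sigma(p))\geq\delta$. The set $G=\{q_1,\dots,q_n\}$ has the required properties.
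\end{proof}

There remain the pairs that share their shadow with a pair $r$ already chosen. The functions~\eqref{eq:h}
cannot distinguish them from $r$. We use instead a remote pair $q$ for which both $\ell_r(q)$ and $\ell_q(r)$
are prescribed exactly.

\begin{proposition}\label{pro:C}
Let $r$ be a normalized pair. There are sets $A''(r,k)$, $k\geq1$, each removable over every admissible set
containing $r$, whose union contains all the normalized pairs $p\neq r$ with $\sigma(p)=\sigma(r)$.
\end{proposition}
\begin{proof}
Let $\zeta\in W$, let $\eta\in W^*$ with $\inner{e}{\eta}=1$, and let $a,b\in\R$ with $\min\{a,b\}<0$. Put
\[
\lambda_\zeta(p)=\inner{\zeta-z_p}{z_p^*}-\inner{\zeta-z_r}{z_r^*},\qquad
\mu_\eta(p)=\inner{z_p-z_r}{\eta}.
\]
Let $P(\zeta,\eta,a,b)$ be the set of normalized pairs $p$ with $\sigma(p)=\sigma(r)$, $a+\lambda_\zeta(p)>0$
and $b+\mu_\eta(p)>0$.

We first prove that this set is removable over any admissible $F\ni r$. The shadows of $F$ are distinct and
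form a sparse set, so some $\theta\in\Sp$ lies in none of the sets $B(\sigma(p),\sigma(r))$,
$p\in F\setminus\{r\}$. Put
\[
t=a-\inner{\zeta-z_r}{z_r^*},\qquad c=b+t-\inner{z_r-\zeta}{\eta},
\]
and define a normalized pair $q$, depending on $R>0$, by
\begin{align*}
w_q&=w_r+R\theta,& z_q&=\zeta+(R[\theta,m_r]+t)e,\\
m_q&=m_r+R\theta+\frac cRJ\theta,& z_q^*&=\eta.
\end{align*}
By~\eqref{eq:ell}, every normalized $p$ with $\sigma(p)=\sigma(r)$ satisfies
\begin{align*}
\ell_p(q)&=t+\inner{\zeta-z_p}{z_p^*}=a+\lambda_\zeta(p),\\
\ell_q(p)&=c-t+\inner{z_p-\zeta}{\eta}=b+\mu_\eta(p).
\end{align*}
So $q$ is in conflict with every element of $P(\zeta,\eta,a,b)$. Taking $p=r$, we see that $q$ is strictly
related to $r$. For $p\in F\setminus\{r\}$, formula~\eqref{eq:ell} gives
\[
\ell_p(q)=R[\theta,m_r-m_p]+O(1),\qquad\ell_q(p)=R[\theta,w_p-w_r]+O(1),
\]
and one of the two brackets is negative, by the choice of $\theta$. Finally, $|w_q|\to\infty$ and $m_q-w_q$
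stays bounded. By Lemma~\ref{lem:sparse}, $F\cup\{q\}$ is admissible for all large $R$.

We now select countably many of these sets. Let $D$ be a countable dense subset of $W$. By the Hahn--Banach
theorem, the open sets $\{z\in W:\inner{z}{\eta}>0\}$, with $\inner{e}{\eta}=1$, cover $W\setminus\R e$. Since
$W$ is a separable metric space, a countable set $D^*$ of such functionals suffices, and we may assume that
$e^*\in D^*$. Let $A''(r,k)$, $k\geq1$, enumerate the sets $P(\zeta,\eta,a,b)$ with $\zeta\in D$, $\eta\in D^*$
and $a,b$ rational, $\min\{a,b\}<0$.

Let $p\neq r$ be normalized, with $\sigma(p)=\sigma(r)$. We claim that
$\max\{\lambda_\zeta(p),\mu_\eta(p)\}>0$ for some $\zeta\in D$ and $\eta\in D^*$.
If $z_p^*\neq z_r^*$, then $\zeta\mapsto\lambda_\zeta(p)$ is continuous, affine and non-constant, hence positive
somewhere on $D$. If $z_p-z_r\notin\R e$, then $\mu_\eta(p)>0$ for some $\eta\in D^*$. In the remaining case,
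$z_p^*=z_r^*$ and $z_p-z_r=\gamma e$ with $\gamma\neq0$, so $\lambda_\zeta(p)=-\gamma$ and
$\mu_\eta(p)=\gamma$. This proves the claim. We can therefore choose rationals $a>-\lambda_\zeta(p)$ and
$b>-\mu_\eta(p)$, one of them negative, and then $p\in P(\zeta,\eta,a,b)$.
\end{proof}

\subsection{Maximal sequences}

\begin{theorem}\label{teo:seq}
Let $X$ be a separable Banach space with $\dim X\geq3$. There is an operator $T=\{(x_k,x_k^*):k\geq1\}$ such
that:
\begin{enumerate}
\item $\|x_k\|\to\infty$, and $x_k^*\neq0$ for all $k$;
\item $\min\{\inner{x_j-x_k}{x_k^*},\inner{x_k-x_j}{x_j^*}\}<0$ whenever $j\neq k$;
\item every pair outside $\check T$ is in conflict with infinitely many elements of $T$.
\end{enumerate}
Consequently $T$ is AE-maximal, and the operator
\[
\check T(x)=\begin{cases}\R_+x_k^*,&\text{if }x=x_k,\\ \{0\},&\text{if }x\notin\{x_k:k\geq1\},\end{cases}
\]
is maximal quasimonotone. Moreover, $T$ can be chosen to contain any given admissible set.
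\end{theorem}
\begin{proof}
Let $F_0$ be admissible, and let $(d_k)$ be a dense sequence in $\Sp\times W$. Given an admissible set
$F_{N-1}$, we remove successively, always with $\rho=N$:
\begin{itemize}
\item first, the set $A'(F_{N-1},N)$;
\item then, the sets $A(d_k,N)$, for $k\leq N$;
\item then, the sets $A''(r,k)$, for $r\in F_{N-1}$ and $k\leq N$.
\end{itemize}
Propositions~\ref{pro:B}, \ref{pro:A} and~\ref{pro:C} allow these finitely many steps, and they produce an
admissible set $F_N\supset F_{N-1}$. Let $T=\bigcup_NF_N$. Its elements are normalized and pairwise strictly
related, so in particular their first components are distinct. For each $N$, only finitely many $q\in T$ have
$|w_q|\leq N$. Hence $\sigma(T)$ is closed.

Let $p\notin\check T$, so that $x_p^*\neq0$. We show that, up to a positive factor in $x_p^*$, it lies in one of
the sets removed at stage $N$, for all large $N$.

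Suppose that $\inner{e}{z_p^*}\leq0$. The set $\Sp\times W$ is symmetric and spans $X$, so
$\inner{d_k}{x_p^*}>0$ for some $k$. Then $p\in A(d_k,N)$ for all large $N$.

Otherwise we may assume that $p$ is normalized, and still $p\notin T$. If $\sigma(p)\notin\sigma(T)$, then
$\dist(\sigma(p),\sigma(T))>0$, so $p\in A'(F_{N-1},N)$ for all large $N$. If $\sigma(p)=\sigma(r)$ for some
$r\in T$, then $p$ lies in some $A''(r,k)$, and this set is removed at every sufficiently late stage.

Thus, for all large $N$, the pair $p$ is in conflict with some $q\in T$ with $|w_q|>N$. This proves item~3. In
particular $T$ is infinite, and any enumeration of it without repetitions satisfies items~1 and~2. By item~3
and (F2), $T^\nu=\check T$, and (F3) completes the proof.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{teo:main}
For a real Banach space $X\neq\{0\}$, the following conditions are equivalent:
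\begin{enumerate}
\item $X$ is separable and $\dim X\geq3$;
\item some AE-maximal quasimonotone operator on $X$ is single-valued on its domain, and this domain has finitely
many points in each ball;
\item some AE-maximal quasimonotone operator on $X$ has countable graph;
\item some maximal quasimonotone operator on $X$ has countable effective domain.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{teo:seq} shows that 1 implies 2, and 2 clearly implies 3. By (F3), 3 implies 4. Finally, 4 implies
1 by Proposition~\ref{pro:easy} and Theorem~\ref{teo:plane}.
\end{proof}

\begin{remark}
The effective domain of a maximal quasimonotone operator $M$ cannot be finite, or even bounded. Otherwise, given
$x^*\neq0$, any $x$ with $\inner{x}{x^*}>\sup_{y\in\edom(M)}\inner{y}{x^*}$ would satisfy
$(x,x^*)\in M^\nu\setminus M$. So a sequence tending to infinity is the least one can ask for.

On the other hand, item~3 of Theorem~\ref{teo:seq} gives $(T\setminus E)^\nu=\check T$ for every finite
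$E\subset T$. Each tail of the sequence therefore has $\check T$ as its only maximal quasimonotone extension.
\end{remark}

\section{On further consequences of the constructions}

In infinite dimension, the operators of Theorem~\ref{teo:seq} are not confined to the vicinity of a skew
operator. They pass arbitrarily close to any finite part of any quasimonotone operator, for instance of the
subdifferential of a convex function.

\begin{proposition}\label{pro:dense}
Let $X$ be separable and infinite-dimensional, let $\{(y_i,y_i^*):1\leq i\leq n\}$ be quasimonotone, and let
$\delta>0$. There is a maximal quasimonotone operator, whose effective domain has finitely many points in each
ball, containing pairs $(x_i,x_i^*)$ with
\[
\|x_i-y_i\|+\|x_i^*-y_i^*\|<\delta,\qquad 1\leq i\leq n.
\]
\end{proposition}
\begin{proof}
There is a biorthogonal system $(u_k,u_k^*)$, $1\leq k\leq n+3$, with
$\inner{u_k}{y_i^*}=\inner{y_i}{u_k^*}=0$ for all $i,k$. Indeed, choose $u_k$ in the common kernel of the
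$y_i^*$ and of the previous $u_j^*$, but outside the span of the $y_i$ and of the previous $u_j$. Then choose
$u_k^*$ vanishing on this span, with $\inner{u_k}{u_k^*}=1$.

Identify the span of $u_{n+1},u_{n+2}$ with $\R^2$, and take $W=\ker u^*_{n+1}\cap\ker u^*_{n+2}$,
$e=u_{n+3}$ and $e^*=u^*_{n+3}$. For $i\leq n$, the vectors $y_i,u_i,e$ lie in $W$, and the functionals
$y_i^*,u_i^*,e^*$ vanish on the factor $\R^2$. Given $0<\eps<1$, pick distinct $w_i\in\R^2$ with $|w_i|<\eps$,
and put
\[
x_i=(w_i,\ y_i+\eps u_i),\qquad x_i^*=(\eps Jw_i,\ y_i^*+\eps u_i^*+\eps e^*).
\]
For $i\neq j$,
\[
\inner{x_j-x_i}{x_i^*}=\inner{y_j-y_i}{y_i^*}+\eps[w_i,w_j]-\eps^2<\inner{y_j-y_i}{y_i^*}.
\]
So the normalized pairs $(x_i,x_i^*/\eps)$ are pairwise strictly related. Their shadows $(w_i,w_i)$ are
distinct and lie on the diagonal, hence these pairs form an admissible set, by Lemma~\ref{lem:sparse}. Let $T$
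be an operator as in Theorem~\ref{teo:seq} that contains them. For small $\eps$, the operator $\check T$ has the
required properties.
\end{proof}

We do not know whether Proposition~\ref{pro:dense} holds in $\R^n$, $n\geq3$.

An operator $S$ is \emph{pseudomonotone} if $\ell_p(q)\geq0$ implies $\ell_q(p)\leq0$, for all $p,q\in S$. As
in~\cite{BCp}, we understand maximality with respect to graph inclusion, so extensions may enlarge the domain.
Zero values can no longer be added freely, and the whole domain becomes discrete.

\begin{corollary}
Every separable Banach space of dimension at least three carries a maximal pseudomonotone operator whose domain
is a sequence tending to infinity.
\end{corollary}
\begin{proof}
With $T$ as in Theorem~\ref{teo:seq}, let $S=\{(x_k,tx_k^*):k\geq1,\ t>0\}$. It is pseudomonotone by item~2. If
$S\cup\{p\}$ is pseudomonotone, then $p\in T^\nu=\check T$, so $p\in S$ or $p=(x,0)$. In the latter case
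$\ell_p=0$, so $\ell_q(x)\leq0$ for all $q\in T$. Then $\check T(x)=T^\nu(x)=X^*$, which is false.
\end{proof}

Finally, a weaker form of smallness is possible in every space of dimension at least two, separable or not.

\begin{corollary}
A Banach space $X\neq\{0\}$ carries a maximal quasimonotone operator with nowhere dense effective domain if,
and only if, $\dim X\geq2$.
\end{corollary}
\begin{proof}
Necessity follows from Proposition~\ref{pro:easy}. Let $\dim X\geq 2$, let $Q:X\to\R^2$ be a continuous linear
surjection, and let $M$ be the operator of Theorem~\ref{teo:rays}. The operator
$T=\{(x,Q^*y^*):(Qx,y^*)\in M\}$ is quasimonotone. Its effective domain $Q^{-1}(\edom(M))$ is closed and
nowhere dense, as $Q$ is continuous and open.

Let $(x,x^*)\in T^\nu$. Since $M^\nu(Qx)=M(Qx)\neq\R^2$, fact (F1) gives $V_M(Qx)\neq\emptyset$. So $V_T(x)$
contains a translate of $\ker Q$, on which $x^*$ is bounded above, again by (F1). Hence $x^*=Q^*y^*$ for some
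$y^*\in\R^2$. As $Q$ is onto, $(Qx,y^*)\in M^\nu=M$. Therefore $T=T^\nu$.
\end{proof}

\end{document}
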